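\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\hth}{\hat\theta}
\DeclareMathOperator{\erf}{erf}

\begin{document}

\title{The Gain of Memory-Assisted Universal Coding of Markov Sources Without a Common Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Memory-assisted compression removes the redundancy $\frac d2\ln n$ of universal coding by training a server and a relay on the same past packets. We ask what survives when the server does not know which packets the relay holds. We consider fixed-order Markov sources with $d$ parameters, whose transition probabilities are bounded away from zero and follow Jeffreys' prior. Letting the packet length $n$ tend to infinity, we find the optimal average redundancy to leading order in $d$ in two settings.

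In the first, the traffic is a finite mixture of sources, the number of memorized packets grows faster than $\ln\ln n$, the relay may have lost any fraction $\delta$ of them, and no decoding error is allowed. A source of weight $p<\delta$ then gains nothing from the memory. For fixed $\delta$ and weights, a source of weight $p>\delta$ has redundancy $2\sqrt d\,\erf^{-1}(\delta/p)+O(\ln 2d)$ nats.

In the second, there is one source, known to the server. The relay holds $T$ packets that the server does not know, and every packet must be decoded with error probability at most $e^{-L}$, where $L\ge1$. With $a=d/T$, the redundancy is asymptotic to $a/2+\sqrt{2aL}$ for $L\le a/2$, to $a+L$ for $a/2\le L\le a$, and to $2\sqrt{aL}$ for $L\ge a$, provided this value is large compared with $\ln d$ and small compared with $d$.
\end{abstract}

\section{Introduction}
A universal code for a family with $d$ parameters spends about $\frac d2\ln n$ nats on learning the source~\cite{CB,Atteson}. This is a heavy charge on a network packet. Beirami, Sardari and Fekri~\cite{BSF} proposed to avoid it by letting a relay memorize the packets that it forwards. Suppose that the server and the relay share $T$ packets, and that a fraction $p$ of them come from the source of the new packet. Their bound on the redundancy is then $\frac d2\ln(1+\frac1{pT})$, plus a constant and the cost of naming the source. The term that grows with $n$ has disappeared.

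This gain rests on the two ends having exactly the same memory. So do the later analysis of mixtures in~\cite{BHSF} and recent work on coding with training data~\cite{BG,Reznik}. Yet packets are dropped, rerouted and evicted, and a server may not know what a given relay has kept. This leads to three questions.
1)~Can a strictly lossless code keep the gain when the relay has lost an unknown part of the memory?
2)~What is the price, and which sources of a mixture still benefit?
3)~If the server knows nothing about the relay's packets, how does the redundancy depend on the probability of a decoding error?

We answer them for Markov sources under the assumptions of Sec.~\ref{sec:background}, as $n\to\infty$ and to leading order in $d$. With a large enough memory, the gain of a source survives when its weight exceeds the fraction that may be lost, and it vanishes when its weight is smaller. The price is of order $\sqrt d$, and we find its coefficient (Theorem~\ref{thm:loss}). For the third question we take one source, known to the server, and find a tradeoff with three regimes (Theorem~\ref{thm:indep}). They correspond to the sphere-packing, straight-line and expurgated regimes of channel coding, and our bounds meet in all three.

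The closest earlier work is that of Beirami and Fekri~\cite{BF12,BF19}, who place the memory at the decoder only. They show that strictly lossless codes then gain nothing, and they give bounds for codes that may err. In both of our settings the encoder also has information about the source. The first setting is an instance of zero-error coding with side information~\cite{Wits,AO}. Both are related to compression with uncertain priors~\cite{JKKS,HS}, where the two models are promised to agree within a bounded factor on every message. No such promise holds for models learned from different packets. To our knowledge, the optimal redundancy was not known in either setting.

The proofs combine several classical ideas. The zero-error decoder runs a tournament of pairwise tests, as in robust estimation~\cite{Birge}. The second code is analyzed in the manner of Gallager~\cite{Gallager} and Poltyrev~\cite{Poltyrev}. The lower bounds use the Brunn--Minkowski inequality, which also explains the factor $\sqrt d$ in noise-resistant rounding~\cite{KORW}. To reach the exact coefficient, we enlarge sets of parameters until they overlap, and bound the overlap by arguments of Blichfeldt~\cite{Blich} and of Shannon, Gallager and Berlekamp~\cite{SGB}.

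\section{Background Review and Motivation}
\label{sec:background}
Let $\mc A$ be an alphabet of size $k\ge2$. A \emph{packet} is an element of $\mc A^n$. We consider Markov sources of a fixed order, possibly zero, with a fixed initial context. The vector $\theta\in\mathbb R^d$ lists the free transition probabilities, and $\mu_\theta$ is the law of a packet. Fix $0<\gamma<1/k$. Let $\Theta$ be the set where all transition probabilities are at least $\gamma$, and define $\Theta'$ likewise with $\gamma/2$.

Let $\mc I(\theta)$ be the Fisher information per symbol. Jeffreys' prior on $\Theta$ is $w(\theta)=\sqrt{\det\mc I(\theta)}/J$, where $J$ is the normalizing constant. Put
\[
M=\int_\Theta\mu_\theta\,w(\theta)\,d\theta,\qquad
m_0=\frac1J\Big(\frac{2\pi e}{n}\Big)^{d/2}.
\]
Lengths are measured in nats. Up to rounding, the least average redundancy without memory is
\[
\bar R_n=\int_\Theta D(\mu_\theta\|M)\,w(\theta)\,d\theta\sim\frac d2\ln n .
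\]

A \emph{type} $\tau$ is a class of packets with the same transition counts. The set $\mc T$ of types has size polynomial in $n$, and each $\mu_\theta$ is constant on each type. Let $\hth(x)=\hth(\tau)$ be the empirical transition probabilities of $x\in\tau$, projected onto $\Theta'$. Unseen contexts are given a fixed value. Write
\[
|v|_\theta=\big(n\,v^{\mathsf T}\mc I(\theta)v\big)^{1/2}.
\]
These norms are uniformly equivalent over $\Theta'$. The \emph{local coordinate} of $\theta'$ at $\theta$ is $(n\mc I(\theta))^{1/2}(\theta'-\theta)$. The local coordinate of a packet or a type is that of its $\hth$.

Throughout, $G$ is a standard normal vector in $\mathbb R^d$, and $Q$ is the standard normal tail function. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise. The letter $C$ denotes constants that may depend on all fixed quantities, but not on $n$ or on the source parameters. All maps are assumed measurable. We use the following standard results~\cite{Roussas,vdV,CB,Atteson}.

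\begin{fact}\label{fact}
Let $\theta_n\to\theta\in\Theta$ and $X\sim\mu_{\theta_n}$, and let $\xi_n$ be the local coordinate of $X$ at $\theta_n$.

(i) $\xi_n$ converges in law to $G$. Each of its moments is bounded uniformly in $n$ and $\theta_n\in\Theta$.

(ii) If $\theta_n'$ has local coordinate $h_n\to h$ at $\theta_n$, then
\[
\ln\frac{\mu_{\theta'_n}(X)}{\mu_{\theta_n}(X)}=\langle h,\xi_n\rangle-\frac{|h|^2}2+o_P(1).
\]
Hence the total variation distance $\|\mu_{\theta_n}-\mu_{\theta'_n}\|$ tends to $1-2Q(|h|/2)$. Moreover, consider tests among finitely many such parameters, based on a fixed number $T$ of independent packets. Any limit of their error probabilities is attained by a randomized test based on $\sqrt T h+G$.

(iii) $D(\mu_\theta\|M)+\ln m_0$ tends to zero for interior $\theta$, and it is at most $C$ on $\Theta$.
\end{fact}

The usual codes do not tolerate unequal memories. Two arithmetic coders whose training sets differ in one packet will in general not decode each other's output. Sending the parameter afresh restores agreement, but it also restores the cost $\frac d2\ln n$. A different kind of code is needed.

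\section{Memorization Without a Common Memory}
\label{sec:setup}
A decoder maps an infinite bit stream and the relay's memory to a packet. We say that a codeword is decoded correctly if the right packet is returned for every stream that begins with that codeword. This is the usual prefix condition. We compare the code without memory with the following two schemes.

\begin{itemize}
\item \textbf{UcompL} (memory with losses). As in~\cite{BSF}, there are $K$ sources with weights $p_1,\dots,p_K$ and independent parameters $\theta^{(i)}\sim w$. Neither end knows the parameters. The server holds $T$ independent, unlabeled packets $\mb y=(y_1,\dots,y_T)$ from the mixture $\sum_ip_i\mu_{\theta^{(i)}}$. The relay holds $\mb y$ with at most $s=\lfloor\delta T\rfloor$ entries erased, where $0<\delta<1$. The codeword $c(x,\mb y)$ must be decoded correctly for every $x$, every $\mb y$ and every such erasure pattern.

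\item \textbf{UcompI} (independent memory). There is one source $\theta\sim w$, and the server knows $\theta$. The relay holds $T$ independent packets from $\mu_\theta$, which the server does not know. For every $x$ and every $\theta\in\Theta$, the codeword $c(x,\theta)$ must be decoded correctly with probability at least $1-\epsilon$ over the relay's memory. This models a server whose history is far longer than the relay's.
\end{itemize}

Let $\ell$ be the length of the codeword of a new packet $X$, which is independent of the memory given the parameters. The average redundancy is
\[
R_n=\E\big[\ell+\ln\mu_\theta(X)\big],\qquad X\sim\mu_\theta,
\]
where the expectation includes the prior. In UcompL we write $R_n^{(i)}$ for this quantity with $\theta=\theta^{(i)}$. If $H_n$ is the average entropy of a packet given its parameter, then the memory shortens the average codeword by the factor $(H_n+\bar R_n)/(H_n+R_n)$, up to rounding. This is the averaged form of the gain defined in~\cite{BSF}, so it suffices to determine $R_n$.

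\section{Results on the Memorization Gain}
\label{sec:results}
\subsection{UcompL: Case $K\ge1$, Growing Memory}
For $p_i>\delta$, define
\[
B_i=2\sqrt d\,\erf^{-1}(\delta/p_i).
\]
Equivalently, $B_i=\sqrt{2d}\,q_i$, where $p_i(1-2Q(q_i))=\delta$.

\begin{theorem}\label{thm:loss}
Fix $K$, the weights and $\delta$. Let $n\to\infty$ with $T/\ln\ln n\to\infty$.

(a) Every sequence of UcompL codes satisfies
\[
\liminf_n R_n^{(i)}\ge B_i-O(B_i^2/d+\ln2d)\quad\text{if }p_i>\delta,
\]
and $R_n^{(i)}\ge\bar R_n-o(1)$ if $p_i<\delta$.

(b) There is one sequence of UcompL codes with
\[
\limsup_n R_n^{(i)}\le B_i+O\big(\ln(2dK+B_i)\big)
\]
for all $i$ with $p_i>\delta$, and with $R_n^{(i)}\le\bar R_n+O(1)$ for all $i$. These codes remain lossless if the relay holds any unordered collection obtained from $\mb y$ by a total of at most $s$ deletions and insertions of arbitrary packets.
\end{theorem}

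The ratio $B_i^2/d$ depends only on $\delta/p_i$. For fixed $\delta$ and weights, the two bounds therefore differ by a term of order $\ln 2d$. For a single source, the whole of $\frac d2\ln n$ is saved at every fixed loss rate $\delta<1$.

\subsection{UcompL: Case $K=1$, Fixed Memory}
\begin{proposition}\label{prop:finite}
Let $K=1$, fix $T$ and $\delta$, and put $B=2\sqrt d\,\erf^{-1}(\delta)$. The optimal redundancy of UcompL satisfies
\begin{align*}
\liminf_nR_n&\ge B-O_\delta\big(d^{3/4}T^{-1/2}+\ln2d\big),\\
\limsup_nR_n&\le B+O_\delta\big(d/T+\ln2d\big).
\end{align*}
\end{proposition}

With a common memory, the learning cost $d/(2T)$ keeps decreasing as the memory grows. With losses, the redundancy levels off at $(1+o(1))B$ once $T\gg\sqrt d\gg1$.

\subsection{UcompI}
Define the continuous function
\[
F(a,L)=\begin{cases}
a/2+\sqrt{2aL},& L\le a/2,\\
a+L,& a/2\le L\le a,\\
2\sqrt{aL},& L\ge a.
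\end{cases}
\]

\begin{theorem}\label{thm:indep}
Fix $T\ge1$ and $0<\epsilon\le1/e$. Put $a=d/T$, $L=\ln(1/\epsilon)$ and $F=F(a,L)$. As $n\to\infty$, the lower and upper limits of the optimal redundancy of UcompI are both
\[
F+O\big(\sqrt F+F^2/d+\ln2d\big).
\]
In particular, they are $(1+o(1))F$ when $\ln 2d\ll F\ll d$.
\end{theorem}

For $L\ll a$ we have $F\sim d/(2T)$, which is the cost with a common memory. For $L\gg a$ we have $F\ll L$, which is much less than the length of a checksum that fails with probability $\epsilon$.

\section{Coding Without a Common Memory}
\label{sec:code}
This section proves the upper bounds. A codeword narrows the type of the packet down to a list of candidates, and the relay's memory chooses among them. The server uses a list only after checking that the choice will be right.

\subsection{The Codewords}
Let $\mathbb F$ be the field whose size $f$ is the least power of two with $f\ge n^d|\mc T|$. Give the types distinct slopes $\alpha_\tau\in\mathbb F$. For each \emph{level} $1\le j\le d\log_2n$, choose $E_{\tau,j}\subset\mathbb F$ of size $\lceil f\min\{1,2^jM(\tau)\}\rceil$, and let
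\[
A_{\tau,j}=\{(v_1,v_2)\in\mathbb F^2:\ v_1+\alpha_\tau v_2\in E_{\tau,j}\}.
\]
We call the points of $\mathbb F^2$ \emph{cells}. Distribute the packets of type $\tau$ as evenly as possible over the cells of $A_{\tau,j}$. The \emph{candidates} of a cell at level $j$ are the types $\tau'$ for which $A_{\tau',j}$ contains it.

Put $j_0=\lfloor\log_2(1/m_0)\rfloor$. The level-$j$ codeword of $x\in\tau$ consists of a flag $1$, an Elias code for the integer $j-j_0$, the cell of $x$, and the rank of $x$ among the packets of its type in that cell. The rank takes $\lceil\log_2\lceil|\tau|/|A_{\tau,j}|\rceil\rceil$ bits. A decoder that picks the right candidate recovers $x$.

The level-$0$ codeword is a flag $0$ followed by the Shannon codeword of $x$ under $M$. Each scheme below declares certain codewords \emph{safe}, always including level $0$. The server sends the shortest safe codeword.

\begin{lemma}\label{lem:bin}
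Fix $\theta$ and a type $\tau$ with $|\tau|\ge f^2$. Let $\omega(\tau')\in[0,1]$ be weights with $\omega(\tau)=1$. They may be random, but are independent of $X$ given its type. Suppose that a codeword is safe whenever the weights of its candidates other than $\tau$ sum to less than $1$. If
\[
m:=m_0e^\Lambda\ge\max\Big\{n^{-d},\ \sum_{\tau'}M(\tau')\,\E\omega(\tau')\Big\},
\]
then
\[
\E[\ell+\ln M(X)\mid X\in\tau]\le\ln m+2\ln(1+|\Lambda|)+O(1).
\]
\end{lemma}

\begin{IEEEproof}
If $m>1$, use level $0$. Otherwise put $j^*=\lfloor\log_2(1/m)\rfloor$. For $1\le j\le j^*$ we have $2^jM(\tau)\le1$, and so $|\tau|\ge|A_{\tau,j}|\ge f^22^jM(\tau)$. The level-$j$ codeword therefore has length at most
\begin{equation}\label{eq:len}
-\ln M(x)-j\ln2+2\ln(1+|j-j_0|)+O(1).
\end{equation}
This bound also holds for $j=0$.

For $\tau'\ne\tau$, the distinct slopes give $|A_{\tau,j}\cap A_{\tau',j}|=|E_{\tau,j}||E_{\tau',j}|$. The packet $X$ is uniform on $\tau$, and no cell receives more than twice the average number of packets. Hence $\tau'$ is a candidate with probability at most
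\[
2|E_{\tau',j}|/f\le2\big(2^jM(\tau')+1/f\big).
\]
By Markov's inequality, level $j$ is unsafe with probability at most $2(2^jm+n^{-d})\le2^{j-j^*+2}$. The largest safe level $\hat\jmath\le j^*$ thus has $\E(j^*-\hat\jmath)\le4$. Insert $\hat\jmath$ in~\eqref{eq:len}, and use $|j^*-j_0|\le1+|\Lambda|/\ln2$.
\end{IEEEproof}

\subsection{The Gaussian Limit}
In our schemes, $\E\omega(\tau')$ is a function $\omega_n(\xi,\xi')$ of the local coordinates of $\tau$ and $\tau'$ at $\theta$. Consider two conditions.

\emph{(A)} There are random vectors $\zeta_n$, with each moment bounded uniformly in $n$ and the source parameters, such that
\[
\omega_n(\xi,\xi')\le C\,\PP\big[|\xi'|\le C(|\xi|+|\zeta_n|)\big].
\]

\emph{(B)} We have $\limsup_n\omega_n(\xi_n,\xi_n')\le\omega_\infty(\xi,\xi')$ whenever $\xi_n\to\xi$ and $\xi'_n\to\xi'\ne\xi$. Moreover,
\[
\int\omega_\infty(\xi,\xi')\,d\xi'\le(2\pi e)^{d/2}e^{\Lambda(\xi)}
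\]
for a continuous function $\Lambda$ with $\E|\Lambda(G)|<\infty$.

\begin{lemma}\label{lem:limit}
Under (A), the redundancy given $\theta$ is at most $C$. If also $\theta$ is interior and (B) holds, then its upper limit is at most
\[
\E\Lambda(G)+2\ln\big(1+\E|\Lambda(G)|\big)+O(1).
\]
\end{lemma}

\begin{IEEEproof}
Let $\lambda_n$ put mass $Jn^{d/2}M(\tau')$ at the local coordinate of each type $\tau'$. Write $\theta_h$ for the parameter with local coordinate $h$. A change of variables gives
\[
\lambda_n(A)=\int_{\theta_h\in\Theta}\sqrt{\frac{\det\mc I(\theta_h)}{\det\mc I(\theta)}}\;\mu_{\theta_h}\{\xi'\in A\}\,dh .
\]
Under $\mu_{\theta_h}$, the vector $\xi'-h$ has bounded moments and tends in law to $G$. Consequently $\lambda_n\{|\xi'|\le r\}\le C(1+r)^d$. For interior $\theta$, dominated convergence also shows that $\lambda_n$ tends vaguely to Lebesgue measure.

The sum in Lemma~\ref{lem:bin} equals
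\[
m_0(2\pi e)^{-d/2}\int\omega_n(\xi,\cdot)\,d\lambda_n .
\]
By (A), it is at most $Cm_0(1+|\xi|)^d$. The types with $|\tau|<f^2$ have total probability at most $|\mc T|f^2(1-\gamma)^n$, so using level $0$ for them adds $o(1)$. The first claim follows from Lemma~\ref{lem:bin} and Fact~\ref{fact}(i),(iii).

For bounded $\xi$, condition (A) also makes the integral over $|\xi'|>r$ uniformly small for large $r$. Fatou's lemma for weakly convergent measures then gives, whenever $\xi_n\to\xi$,
\[
\limsup_n\int\omega_n(\xi_n,\cdot)\,d\lambda_n\le\int\omega_\infty(\xi,\xi')\,d\xi'.
\]
So for each fixed $r$ and all large $n$, Lemma~\ref{lem:bin} applies on $|\xi|\le r$ with exponent $\Lambda(\xi)+1$. On $|\xi|>r$, use the polynomial bound above. Let $n\to\infty$ and then $r\to\infty$, and apply Jensen's inequality to the logarithmic term.
\end{IEEEproof}

Because the first bound is uniform, the second may be averaged over the prior by Fatou's lemma.

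For $\xi'\ne\xi$, define the \emph{margin}
\[
\beta(\xi,\xi')=\frac{|\xi'|^2-|\xi|^2}{2|\xi'-\xi|}.
\]
The point $\sigma G$ is at least as near to $\xi'$ as to $\xi$ with probability $Q(\beta/\sigma)$. The next estimate produces the coefficient $\sqrt{2d}$.

\begin{lemma}\label{lem:vol}
For every $\xi$ and every $t\ge0$,
\[
\operatorname{vol}\{\xi':\beta(\xi,\xi')\le t\}\le(2\pi)^{d/2}e^{|\xi|^2/2+\sqrt{2d}\,t}.
\]
\end{lemma}

\begin{IEEEproof}
Since the normal density integrates to one,
\begin{equation}\label{eq:ball}
\operatorname{vol}\{|\xi'|\le r\}\le(2\pi)^{d/2}e^{r^2/2}.
\end{equation}
This covers $t=0$. For $t>0$, put $v=t/\sqrt{2d}$ and $\lambda=v/(1+v)$. If $\beta\le t$, then
\[
|\xi'|^2-|\xi|^2\le2t|\xi'-\xi|\le\lambda|\xi'-\xi|^2+t^2/\lambda .
\]
Completing the square gives
\[
|\xi'+v\xi|^2\le(1+v)^2\big(|\xi|^2+t^2/v\big).
\]
By~\eqref{eq:ball}, this ball has volume at most
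\[
(2\pi)^{d/2}\exp\Big(dv+\frac{|\xi|^2}2+\frac{t^2}{2v}\Big),
\]
and $dv+t^2/(2v)=\sqrt{2d}\,t$.
\end{IEEEproof}

Suppose that $\omega_\infty=\PP[\beta\le S]$ for a random variable $S\ge0$, and put $\Lambda_0=\ln\E e^{\sqrt{2d}\,S}$. By Lemma~\ref{lem:vol} we may take $\Lambda(\xi)=(|\xi|^2-d)/2+\Lambda_0$. Lemma~\ref{lem:limit} then bounds the limiting redundancy by
\begin{equation}\label{eq:master}
\Lambda_0+O\big(\ln(2d+\Lambda_0)\big).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:loss}(b)}
Cut the real line into $2^l$ intervals that are equally likely under the prior law of the first coordinate of $\theta$. We call them the \emph{windows} of depth $l$. After its flag, a codeword of positive level now names a window $\Omega$, using $2l+1$ bits.

A memorized packet $y$ casts a vote $\psi_y(\tau,\tau')$ between any two types. If the first coordinate of $\hth(y)$ is outside $\Omega$, the vote is $0$. Otherwise it is the sign of
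\[
|\hth(\tau')-\hth(y)|_{\hth(y)}-|\hth(\tau)-\hth(y)|_{\hth(y)} .
\]
The relay picks the candidate whose total vote against every other candidate is positive. By antisymmetry, there is at most one.

The server calls $\tau'$ a \emph{threat} to the true type $\tau$ if
\[
\sum_{t=1}^T\psi_{y_t}(\tau,\tau')\le s .
\]
A codeword is safe if none of its other candidates is a threat. Each deletion or insertion changes a total vote by at most one, so safe codewords are always decoded correctly. Level $0$ gives $R_n^{(i)}\le\bar R_n+O(1)$.

Now let $p=p_i>\delta$ and $\theta=\theta^{(i)}$. Take the window $\Omega$ of least depth that contains the first coordinate of $\theta$ and that of no other source. Its depth exceeds $l$ with probability at most $K2^{-l}$. Naming it therefore costs $O(\ln2K)$ on average.

With prior probability at least $1-Cn^{-1/8}$, all $K$ first coordinates are at distance at least $n^{-1/4}$ from the endpoints of $\Omega$. Indeed, the windows of depth at most $\frac18\log_2n$ have at most $n^{1/8}$ finite endpoints, and the first coordinate has a bounded density. On the exceptional parameters, level $0$ contributes at most $Cn^{-1/8}\ln n$ to the average. We consider the remaining parameters.

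Put $\chi_t=0$ if $y_t$ falls outside $\Omega$. Otherwise put $\chi_t=1$ if $y_t$ comes from source $i$, and $\chi_t=-1$ if it does not. Then $\E\chi_t\to p$ uniformly. By Hoeffding's inequality, the event
\[
\mc E=\Big\{\sum_t\chi_t\ge s+(p-\delta)T/2\Big\}
\]
fails with probability at most $e^{-T/C}$ for large $n$. Its failure costs at most $Ce^{-T/C}\ln n=o(1)$.

Condition on $\mc E$, and let $\omega(\tau')$ indicate that $\tau'$ is a threat. A threat now requires at least $(p-\delta)T/4$ packets from source $i$ to be at least as near to $\tau'$ as to $\tau$. If such a packet has local coordinate $\zeta_n$, equivalence of the norms gives $|\xi'|\le C(|\xi|+|\zeta_n|)$. Markov's inequality yields (A).

If $\xi_n\to\xi$ and $\xi_n'\to\xi'\ne\xi$, the unconditional mean vote tends to $p(1-2Q(\beta(\xi,\xi')))$. This exceeds $\delta$ when $\beta>q_i$, and the probability of a threat then tends to zero. Thus (B) holds with $\omega_\infty=1\{\beta\le q_i\}$. Apply~\eqref{eq:master} with $S=q_i$, add the cost of the window, and average over the parameters. \hfill$\blacksquare$

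\subsection{Upper Bound in Proposition~\ref{prop:finite}}
Use the same code with $\Omega=\mathbb R$, so that $\mc E$ always holds. Put $q=q_1$. A threat requires at least $(T-s)/2\ge TQ(q)$ packets that are at least as near to $\tau'$ as to $\tau$. We may therefore take $S$ to be the positive part of the $\lceil TQ(q)\rceil$-th largest of $T$ independent standard normal variables.

Let $\varphi(v)$ be the binary divergence of $Q(q)$ from $Q(q+v)$. Chernoff's bound gives $\PP[S\ge q+v]\le e^{-T\varphi(v)}$ for $v>0$. The function $\varphi(v)/v^2$ is continuous and positive, with positive limits at $0$ and $\infty$. Hence $\varphi(v)\ge c_\delta v^2$ for some $c_\delta>0$. Integrating this tail gives $\Lambda_0\le B+O_\delta(1+d/T)$, and~\eqref{eq:master} applies. \hfill$\blacksquare$

\subsection{Upper Bound in Theorem~\ref{thm:indep}}
Let $\bar\theta$ be the average of $\hth$ over the relay's packets. The relay picks a candidate nearest to $\bar\theta$ in the norm $|\cdot|_{\bar\theta}$. The server calls a codeword safe if its error probability under $\theta$ is at most $\epsilon$.

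The local coordinate $\zeta_n$ of $\bar\theta$ tends in law to $\zeta=\sigma G$, where $\sigma^2=1/T$. Let $\mc B_{\tau'}$ be the event that $\bar\theta$ is at least as near to $\tau'$ as to $\tau$. On this event $|\xi'|\le C(|\xi|+|\zeta_n|)$, so both choices of weights below satisfy (A).

\emph{Case $L\ge a$.} By the union bound, we may use the weights $\omega(\tau')=\min\{1,\PP[\mc B_{\tau'}]/\epsilon\}$. Their limit is
\[
\min\{1,e^LQ(\beta/\sigma)\}\le\PP[\beta\le S],\quad S=\sigma\sqrt{2(L+\eta)},
\]
where $\eta$ is exponential with mean one. Put $v=\sqrt{a/(L+1)}<1$. Concavity gives
\[
\sqrt{2d}\,S=2\sqrt{a(L+\eta)}\le2\sqrt{a(L+1)}+v\eta .
\]
Also, $\E e^{v\eta}=1/(1-v)\le2(a+1)$. Hence $\Lambda_0\le2\sqrt{aL}+1+\ln(2a+2)$, and~\eqref{eq:master} gives the claim.

\emph{Case $L\le a$.} Put $L'=L+\ln4$, $z=\sqrt{2L'}$ and $r(\xi)=\E|\xi-\zeta|$. Write
\[
|\xi-\zeta|=r(\xi)+\sigma\Delta .
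\]
Gaussian concentration~\cite{BLM} gives $\E e^{\lambda\Delta}\le e^{\lambda^2/2}$, and so $\PP[\Delta\ge z]\le\epsilon/4$.

Let $\mc G$ be the event $|\xi-\zeta_n|\le r(\xi)+\sigma z$, provided that it has probability at least $1-\epsilon/2$. Otherwise let $\mc G$ be the sure event. For bounded $\xi$ and large $n$, the first alternative holds. By the union bound, we may use
\[
\omega(\tau')=\min\{1,\,2\PP[\mc G\cap\mc B_{\tau'}]/\epsilon\}.
\]
In (B) we can then take
\[
\omega_\infty=e^{L'}\,\PP\big[\Delta\le z,\ |\xi'-\zeta|\le|\xi-\zeta|\big].
\]

By~\eqref{eq:ball} at radius $\sqrt d$ and scaling, a ball of radius $r$ has volume at most
\[
(2\pi e)^{d/2}(r/\sqrt d)^d\le(2\pi e)^{d/2}e^{\sqrt d\,r-d}.
\]
With $\lambda=\min\{\sqrt a,z\}$, we also have
\[
\E\big[e^{\sqrt a\,\Delta}1\{\Delta\le z\}\big]\le e^{(\sqrt a-\lambda)z+\lambda^2/2}.
\]
Hence (B) holds with
\[
\Lambda(\xi)=\sqrt d\,r(\xi)-d+\begin{cases}\sqrt{2aL'},&L'\le a/2,\\ a/2+L',&L'\ge a/2.\end{cases}
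\]
Finally, $\sqrt d\,\E r(G)-d\le d\sqrt{1+\sigma^2}-d\le a/2$. Since $1\le L\le a$, replacing $L'$ by $L$ changes the bound by $O(\sqrt a)$. Thus $\E\Lambda(G)\le F+O(\sqrt F)$ and $\E|\Lambda(G)|=O(d)$. Lemma~\ref{lem:limit} completes the proof. \hfill$\blacksquare$

\section{Lower Bounds on the Redundancy}
\label{sec:converse}
\subsection{A Packing Inequality}
For a bit stream $u$, let $g(u,x,\theta)$ be the probability, given $\theta$, that the codeword of $x$ is a prefix of $u$. In UcompI, $g$ is $0$ or $1$. In UcompL, the probability is over $\mb y$, and we condition on the parameters of the other sources. All estimates below are uniform in those parameters.

In both schemes, $\sum_xg(u,x,\theta)\le1$. For UcompI this uses $\epsilon<1/2$. In this section, a ball of radius $t$ in the parameter space is a set $\{\theta:|\theta-\theta_0|_{\theta_0}\le t\}$ with $\theta_0\in\Theta'$.

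\begin{lemma}\label{lem:pack}
Fix $t>0$ and $N\ge1$. Suppose that for all large $n$ and every $u$ there are sets $V_{u,x}\subset\Theta$, indexed by $x\in\mc A^n$, such that

(a) no ball of radius $t$ meets more than $N$ of them, and

(b) $\sum_{x:\,\theta\notin V_{u,x}}g(u,x,\theta)\le e^{-t\sqrt d}$ for every $\theta\in\Theta$.

\noindent Then
\[
\liminf_nR_n\ge t\sqrt d-\ln N-O(t^2+\ln2d).
\]
\end{lemma}

\begin{IEEEproof}
Put $\iota=\ell+\ln\mu_\theta(X)$, and let $U$ be the codeword followed by fair bits. Given the codeword, $U$ has density $e^\ell$ on its continuations, with respect to the fair-coin measure $du$. Since $\mu_\theta(X)e^\ell=e^\iota$, every set $\mc S$ of triples satisfies
\begin{multline}\label{eq:change}
\PP[\iota\le r,\ (U,X,\theta)\in\mc S]\\
\le e^r\int\!\!\int\sum_xg(u,x,\theta)1_{\mc S}\;w(\theta)\,d\theta\,du .
\end{multline}
In particular, $\PP[\iota\le r]\le e^r$, which is Barron's inequality~\cite{Barron}. The negative part of $\iota$ therefore has mean at most $1$.

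Put $\rho=\sqrt d+\sqrt{2\ln2d}$ and
\[
V'_{u,x}=V_{u,x}\cap\{\theta:|\theta-\hth(x)|_{\hth(x)}\le\rho\}.
\]
Fix $t'<t$, and enlarge each nonempty $V'_{u,x}$ by distance $t'$ in the norm $|\cdot|_{\hth(x)}$. The set lies in a ball of radius $\rho$. By the Brunn--Minkowski inequality, its volume grows by a factor of at least $(1+t'/\rho)^d$.

The enlarged sets have Euclidean diameter at most $C/\sqrt n$. On each of them, the norms $|\cdot|_\theta$ and the density $w$, extended to $\Theta'$ by its formula, vary by a factor $1+o(1)$. By (a), for large $n$ no point lies in more than $N$ enlarged sets. Their union lies within $C/\sqrt n$ of $\Theta$, so it has $w$-mass at most $1+o(1)$. Since $t'<t$ was arbitrary, we obtain, uniformly in $u$,
\begin{equation}\label{eq:density}
\sum_xw(V'_{u,x})\le N(1+t/\rho)^{-d}+o(1).
\end{equation}

Now take
\[
r=d\ln(1+t/\rho)-\ln N-\ln2d\le t\sqrt d-\ln2d .
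\]
If $\iota\le r$, then one of the following events occurs:
\begin{itemize}
\item $\iota\le r$ and $\theta\in V'_{U,X}$;
\item $\iota\le r$ and $\theta\notin V_{U,X}$;
\item $|\theta-\hth(X)|_{\hth(X)}>\rho$.
\end{itemize}
Each has probability at most $1/(2d)+o(1)$. For the first, use~\eqref{eq:change} and~\eqref{eq:density}. For the second, use~\eqref{eq:change} and (b). For the third, use Fact~\ref{fact}(i) and Gaussian concentration.

It follows that
\[
\liminf_nR_n\ge r-\frac{3\max\{r,0\}}{2d}-1\ge r-\frac{3t}2-1 .
\]
Finally, $d/\rho\ge2\sqrt d-\rho$ gives
\[
d\ln(1+t/\rho)\ge\frac{dt}\rho-\frac{t^2}2\ge t\sqrt d-t^2-\ln2d,
\]
which proves the lemma.
\end{IEEEproof}

It remains to bound how many parameters in a ball the relay can tell apart. We use Blichfeldt's inequality~\cite{Blich}. Let $h_1,\dots,h_N$ lie in a Euclidean ball of radius $b$ about $h_0$, at mutual distances at least $2z$. Then
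\[
4z^2N(N-1)\le\sum_{i,j}|h_i-h_j|^2\le2N\sum_i|h_i-h_0|^2,
\]
so $1-1/N\le b^2/(2z^2)$. In particular,
\begin{equation}\label{eq:blich}
b\le\sqrt2\,z\Big(1-\frac1{2d}\Big)\quad\Longrightarrow\quad N<2d .
\end{equation}
There is slack in this implication, so it persists when the distances are only at least $2z-o(1)$.

\subsection{Proof of Theorem~\ref{thm:loss}(a) and the Lower Bound in Proposition~\ref{prop:finite}}
Let $p=p_i>\delta$, $\theta=\theta^{(i)}$ and $B=B_i$, and assume $s\ge1$. The memory has a product law $P_\theta$. Each factor is $p\mu_\theta+(1-p)\nu$, where $\nu$ does not depend on $\theta$. Fix $u$, and let $W_x$ be the set of memories $\mb y$ for which $c(x,\mb y)$ is a prefix of $u$. Thus $g(u,x,\theta)=P_\theta(W_x)$.

For a set $\mc S$ of $T-s$ positions, let $W_x^{\mc S}$ consist of the memories that agree on $\mc S$ with some member of $W_x$. The relay may hold exactly these positions, so the sets $W_x^{\mc S}$ are disjoint for distinct $x$.

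Apply Han's inequality for relative entropy~\cite{BLM} to $P_\theta(\cdot\mid W_x)$. Its divergence from $P_\theta$ is $-\ln P_\theta(W_x)$, and the divergence of its marginal on $\mc S$ is at least $-\ln P_\theta(W_x^{\mc S})$. So the average of $\ln P_\theta(W_x^{\mc S})$ over $\mc S$ is at least $(1-s/T)\ln P_\theta(W_x)$. Jensen's inequality and disjointness give
\begin{equation}\label{eq:han}
\sum_xP_\theta(W_x)^{1-s/T}\le1 .
\end{equation}
Put $\kappa=BT/s$ and
\[
V_{u,x}=\{\theta:P_\theta(W_x)\ge e^{-\kappa}\}.
\]
By~\eqref{eq:han}, the sum in Lemma~\ref{lem:pack}(b) is at most $e^{-B}$.

Suppose that $\theta\in V_{u,x}$ and $\theta'\in V_{u,x'}$ with $x\ne x'$. By Marton's inequality~\cite{Marton}, the law $P_\theta(\cdot\mid W_x)$ can be coupled with $P_\theta$ at expected Hamming distance at most $\sqrt{T\kappa/2}$. The same holds for $\theta'$ and $x'$. The laws $P_\theta$ and $P_{\theta'}$ can be coupled at expected distance $Tp\|\mu_\theta-\mu_{\theta'}\|$. On the other hand, $W_x$ and $W_{x'}$ are at distance at least $s+1>\delta T$. Hence
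\[
p\|\mu_\theta-\mu_{\theta'}\|\ge\delta-\sqrt{2B/s}.
\]

Let $q'>0$ satisfy $p(1-2Q(q'))\le\delta-\sqrt{2B/s}$ for all large $n$. By Fact~\ref{fact}(ii), inside a ball of fixed radius, points of distinct sets $V_{u,x}$ are at local distance at least $2q'-o(1)$. By~\eqref{eq:blich}, condition (a) holds with
\[
t=\sqrt2\,q'\Big(1-\frac1{2d}\Big),\qquad N=2d .
\]
Condition (b) holds because $t\sqrt d\le B$. Lemma~\ref{lem:pack} gives
\[
\liminf_nR_n^{(i)}\ge\sqrt{2d}\,q'-O(q_i^2+\ln2d).
\]

If $T\to\infty$, every $0<q'<q_i$ is allowed, which proves the first claim of the theorem. For $K=1$ and fixed $T$, we may take $q'=q_1-O_\delta(d^{1/4}T^{-1/2})$, which gives the bound of Proposition~\ref{prop:finite}. If $s=0$ or no positive $q'$ is allowed, then $T=O_\delta(\sqrt d)$, and that bound follows from $R_n\ge0$.

Now let $p<\delta$, and condition on the labels of the memorized packets. If at most $s$ of them come from source $i$, the relay may hold only the others. Fix those other packets, and take for each $x$ the least codeword length over all completions of the memory. These lengths satisfy Kraft's inequality, while $X$ still has law $M$. The conditional redundancy is therefore at least $\bar R_n$. For any other labels it is at least zero. Thus
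\[
R_n^{(i)}\ge\PP[\mathrm{Bin}(T,p)\le s]\,\bar R_n\ge(1-e^{-T/C})\bar R_n ,
\]
and the right side is $\bar R_n-o(1)$. \hfill$\blacksquare$

\subsection{Lower Bound in Theorem~\ref{thm:indep}}
Take $V_{u,x}=\{\theta:g(u,x,\theta)=1\}$, so that condition (b) is trivial. For fixed $u$, the decoder identifies $x$ from the relay's memory with error at most $e^{-L}$ whenever $\theta\in V_{u,x}$.

Let $N(b)$ be the largest number of points $h$ in a Euclidean ball of radius $b$ that a randomized test can identify from $h+G$, each with error at most $e^{-L}$. We bound $N(b)$ below. Condition (a) holds with $t=b/\sqrt T$ and $N=N(b)$. Indeed, if it failed for infinitely many $n$, we could choose $N(b)+1$ parameters in a ball, pass to a convergent subsequence, and contradict Fact~\ref{fact}(ii). Therefore
\begin{equation}\label{eq:legendre}
\liminf_nR_n\ge b\sqrt a-\ln N(b)-O(b^2a/d+\ln2d).
\end{equation}

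The quantity $N(b)$ is the size of the best code of energy $b^2$ for a Gaussian channel. With unlimited bandwidth, the reliability function of that channel is known at all rates~\cite{Wyner,Gallager}. We derive the finite bounds that we need by the classical arguments.

We use $Q(v)\ge e^{-(v+2)^2/2}$ for $v\ge0$. It implies that $Q^{-1}(e^{-L_0})\ge\sqrt{2L_0}-2$ for $L_0\ge1$. Consider $N$ points in a ball of radius $b$.

\emph{List bound.} Suppose that a rule outputs at most $N_0$ points, and misses the true point with probability at most $e^{-L_0}$, whichever point is true. Assume $L_0\ge1$ and $b\ge\sqrt{2L_0}$. When the mean of the observation is the center of the ball, some point is listed with probability at most $N_0/N$. The Neyman--Pearson lemma gives $N_0/N\ge Q(b-Q^{-1}(e^{-L_0}))$, and so
\begin{equation}\label{eq:list}
\ln N\le\ln N_0+\tfrac12\big(b-\sqrt{2L_0}+4\big)^2 .
\end{equation}

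\emph{Distance bound.} Points that are identified with error at most $e^{-L_0}$ are at mutual distances at least $2Q^{-1}(e^{-L_0})$. For $L_0\ge3$, implication~\eqref{eq:blich} gives
\begin{equation}\label{eq:dist}
b\le(2\sqrt{L_0}-3)\Big(1-\frac1{2d}\Big)\quad\Longrightarrow\quad N<2d .
\end{equation}

There is nothing to prove when $F=O(1)$. We may thus assume $L\ge3$ if $L\ge a$, and $a\ge8$ if $L<a$. A code remains valid when $L$ is decreased. Decreasing $L$ by at most $2$ within $[a/2,a]$ changes $F$ by at most $2$, and leaves three cases.

\emph{Case $L\le a/2$.} Take $b=\sqrt{2L}+\sqrt a$. By~\eqref{eq:list} with $N_0=1$, we have $\ln N(b)\le a/2+O(\sqrt a)$. Hence
\[
b\sqrt a-\ln N(b)\ge a/2+\sqrt{2aL}-O(\sqrt a).
\]

\emph{Case $L\ge a$.} Take $b=(2\sqrt L-3)(1-\frac1{2d})$. By~\eqref{eq:dist},
\[
b\sqrt a-\ln N(b)\ge2\sqrt{aL}-3\sqrt a-\frac F{2d}-\ln2d .
\]

\emph{Case $a/2+2\le L\le a-1$.} We split the observation in two, as in~\cite{SGB}. Put $L_1=a-L$ and $L_2=2L-a$, so that $L_1+L_2=L$. Let
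\[
b_1=\sqrt{8L_1},\qquad b_2=(2\sqrt{L_2}-3)\Big(1-\frac1{2d}\Big),
\]
and let $b^2=b_1^2+b_2^2$. Since $8L_1+4L_2=4a$ and $L_2\le d$, we have $2\sqrt a-4\le b\le2\sqrt a$.

Write the observation as $(b_1Y_1+b_2Y_2)/b$, where $Y_l=(b_l/b)h+G_l$ and $G_1,G_2$ are independent copies of $G$. Given $Y_1$, list the points whose conditional error probability is at most $e^{-L_2}$. By~\eqref{eq:dist} applied to $Y_2$, the list has fewer than $2d$ points. By Markov's inequality, it misses the true point with probability at most $e^{-L_1}$. Applying~\eqref{eq:list} to $Y_1$ gives
\[
\ln N(b)\le\ln2d+L_1+O(\sqrt a).
\]
Hence
\[
b\sqrt a-\ln N(b)\ge a+L-O(\sqrt a+\ln2d).
\]

In all three cases $a\le2F$ and $b\sqrt a\le2F$. Substitution in~\eqref{eq:legendre} proves the theorem. \hfill$\blacksquare$

\section{Numerical Example and Conclusion}
Consider the first-order Markov sources on bytes used in~\cite{BSF}, for which $d=65280$. For a single source, the leading term of Theorem~\ref{thm:loss} is about $8$ bytes per packet if the relay may have lost any tenth of the memory. It is about $44$ bytes if the relay may have lost any half. In UcompI with $T=100$ and $\epsilon=2^{-64}$, the leading term is about $102$ bytes, against about $59$ bytes with a common memory. These figures only evaluate the leading terms. They are not guarantees at a given packet length.

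For the Markov sources studied here, the gain of memorization does not require a common memory. Strictly lossless coding keeps it, at a price of order $\sqrt d$, for every source whose weight exceeds the fraction that may be lost. When errors are allowed and the server knows the source, the tradeoff between redundancy and reliability is $F(a,L)$ to first order, in the range $\ln 2d\ll F\ll d$.

Several questions remain open. We let $n\to\infty$ before $d$. We have not treated the boundary $p_i=\delta$, nor found the exact coefficient for UcompL when $T$ is of order $\sqrt d$. Finally, our codes search over all types, so they are not practical for large $d$.

\begin{thebibliography}{99}
\bibitem{CB} B.~S. Clarke and A.~R. Barron, ``Information-theoretic asymptotics of Bayes methods,'' \emph{IEEE Trans. Inf. Theory}, vol.~36, 1990.
\bibitem{Atteson} K.~Atteson, ``The asymptotic redundancy of Bayes rules for Markov chains,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, 1999.
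\bibitem{BSF} A.~Beirami, M.~Sardari, and F.~Fekri, ``Results on the fundamental gain of memory-assisted universal source coding,'' in \emph{Proc. ISIT}, 2012, arXiv:1205.4338.
\bibitem{BHSF} A.~Beirami, L.~Huang, M.~Sardari, and F.~Fekri, ``Universal compression of a mixture of parametric sources with side information,'' arXiv:1411.7607, 2014.
\bibitem{BG} M.~Bondaschi and M.~Gastpar, ``Batch universal prediction via conditional additive smoothing,'' arXiv:2610.41859, 2026.
\bibitem{Reznik} Y.~Reznik, ``Optimal weighting of training data in adaptive coding,'' arXiv:2609.27783, 2026.
\bibitem{BF12} A.~Beirami and F.~Fekri, ``On lossless universal compression of distributed identical sources,'' in \emph{Proc. ISIT}, 2012.
\bibitem{BF19} A.~Beirami and F.~Fekri, ``Universal compression with side information from a correlated source,'' arXiv preprint, 2019.
\bibitem{Wits} H.~S. Witsenhausen, ``The zero-error side information problem and chromatic numbers,'' \emph{IEEE Trans. Inf. Theory}, vol.~22, 1976.
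\bibitem{AO} N.~Alon and A.~Orlitsky, ``Source coding and graph entropies,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{JKKS} B.~Juba, A.~T. Kalai, S.~Khanna, and M.~Sudan, ``Compression without a common prior: An information-theoretic justification for ambiguity in language,'' in \emph{Proc. ICS}, 2011.
\bibitem{HS} E.~Haramaty and M.~Sudan, ``Deterministic compression with uncertain priors,'' in \emph{Proc. ITCS}, 2014.
\bibitem{Birge} L.~Birg\'e, ``Model selection via testing: An alternative to (penalized) maximum likelihood estimators,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~42, 2006.
\bibitem{Gallager} R.~G. Gallager, \emph{Information Theory and Reliable Communication}. Wiley, 1968.
\bibitem{Poltyrev} G.~Poltyrev, ``On coding without restrictions for the AWGN channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, 1994.
\bibitem{KORW} G.~Kindler, R.~O'Donnell, A.~Rao, and A.~Wigderson, ``Spherical cubes and rounding in high dimensions,'' in \emph{Proc. FOCS}, 2008.
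\bibitem{Blich} H.~F. Blichfeldt, ``The minimum value of quadratic forms, and the closest packing of spheres,'' \emph{Math. Ann.}, vol.~101, 1929.
\bibitem{SGB} C.~E. Shannon, R.~G. Gallager, and E.~R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels, I and II,'' \emph{Inform. Control}, vol.~10, 1967.
\bibitem{Roussas} G.~G. Roussas, \emph{Contiguity of Probability Measures}. Cambridge Univ. Press, 1972.
\bibitem{vdV} A.~W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge Univ. Press, 1998, ch.~9.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.
\bibitem{Barron} A.~R. Barron, ``Logically smooth density estimation,'' Ph.D. dissertation, Stanford Univ., 1985.
\bibitem{Marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, 1986.
\bibitem{Wyner} A.~D. Wyner, ``On the probability of error for communication in white Gaussian noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~13, 1967.
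\end{thebibliography}

\end{document}
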